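# The Capacity Region of Constant-Dimension Multiplicative Linear Operator Broadcast Channels under the Hazard Rate Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constant-dimension multiplicative linear operator broadcast channel (CMLOBC), the sender chooses an $l$-dimensional subspace of $\mathbb F_q^m$ and each receiver observes a random subspace of it. Pang and Honold proved that, for $l<m$, the channel is degraded exactly when the received dimensions are stochastically ordered. They found the capacity region only for all-or-nothing erasures. We determine the region in closed form for all $q$, all $l<m$ and any number of receivers, provided the received dimensions are ordered in hazard rate. It is a Minkowski sum of $m-l$ simplices. This confirms their conjectured criterion for the optimality of time sharing on degraded channels over $\operatorname{PG}(2,2)$. For two receivers we also strengthen their degradation theorem: its condition characterizes the less noisy order when $m\ge 2l$, and a weaker condition already makes superposition coding optimal. The main tool is a sharp entropy inequality for a random projective line and a random point on it.

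## I. Introduction

When a network mixes packets by unknown linear combinations, information can be carried by the subspace that the packets span. This leads to the linear operator channel of Kötter and Kschischang [1]. Single-user capacities of such channels were studied in [2], [3], and broadcasting over them was introduced by Pang and Honold [4].

Throughout, $1\le l<m$, and $\mathcal P(\mathbb F_q^m,l)$ is the set of $l$-dimensional subspaces of $\mathbb F_q^m$. Subspaces of dimension 1 and 2 are called points and lines. We put $[j]=(q^j-1)/(q-1)$. Sans-serif letters denote finitely valued random variables, and $\log$ has base $q$.

**Definition 1** ([4]). The *constant-dimension multiplicative linear operator channel* (CMLOC) with rank distribution $\boldsymbol\epsilon=(\epsilon_0,\dots,\epsilon_l)$ is the memoryless channel that takes $X\in\mathcal P(\mathbb F_q^m,l)$ to a subspace $Y\subseteq X$ with probability
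$$p(Y|X)=\epsilon_{\dim Y}\Big/\binom{l}{\dim Y}_q. \tag{1}$$
Its *tails* are $\tau_s=\epsilon_s+\dots+\epsilon_l$.

The main theorem of [4] says that a CMLOC with tails $\tau^{(2)}_s$ is a degraded version of one with tails $\tau^{(1)}_s$ if and only if
$$\tau_s^{(1)}\ge\tau_s^{(2)}\qquad(1\le s\le l). \tag{2}$$
Under (2), the capacity region is the solution of a non-convex optimization problem. In [4] this problem is solved when each receiver gets either everything or nothing. For $(q,m,l)=(2,3,2)$, numerical evidence there led to a conjecture on when time sharing is optimal. We know of no later determination of these regions.

We use Nair's observation [5] that, for symmetric channels, it is enough to compare receivers at the uniform input. Our region has the same form as that of the layered erasure channel of Tse and Yates [6], although a CMLOC has no built-in layers.

Comparing successive conditional entropies along a random chain is the method of Chao and Yu [7] for Kruskal–Katona problems. The vector space shadow theorem is due to Chowdhury and Patkós [8]. Those bounds interpolate smoothly between integer dimensions. Our converse needs the stronger piecewise linear interpolation, which is the new step. The closest entropy contraction results we know are those of Cryan, Guo and Mousa [9] for matroids, and of Bristiel and Caputo [10] for sets and permutations.

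Section II fixes the model. We then address two questions. First, what becomes of (2) when degradation is replaced by a weaker comparison? This is the subject of Section III. Second, what is the capacity region? Section IV answers this under the hazard rate order and for some non-degraded two-receiver channels, settles the conjecture, and gives partial results for the remaining degraded channels. Section V lists open problems, and Section VI contains the proofs.

## II. Linear Operator Broadcast Channels

### A. Model and Known Coding Theorems

A CMLOBC has one input $\mathsf X$ and $K$ outputs $\mathsf Y_1,\dots,\mathsf Y_K$, where $\mathsf X\to\mathsf Y_i$ is a CMLOC with rank distribution $\boldsymbol\epsilon^{(i)}$. We assume $\tau_1^{(i)}>0$ for all $i$. Each receiver wants a private message, and $\mathcal C$ denotes the capacity region in $q$-ary symbols per channel use.

The region *generated* by a set of rate vectors consists of the nonnegative vectors lying below some point of its closed convex hull. Such a region is determined by the maxima of $\sum_i\mu_iR_i$ for positive weights $\mu_i$.

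We need two standard results.

* Suppose the channel is *degraded*, meaning that each $\mathsf Y_{i+1}$ is a degraded version of $\mathsf Y_i$. By the Bergmans–Gallager theorem [11, Ch. 5], $\mathcal C$ is generated by the vectors
$$R_i=I(\mathsf X;\mathsf Y_i|\mathsf U_i)-I(\mathsf X;\mathsf Y_i|\mathsf U_{i-1}), \tag{3}$$
where $\mathsf U_K\to\dots\to\mathsf U_0=\mathsf X$ is a Markov chain and $\mathsf U_K$ is constant.

* For $K=2$, every achievable pair satisfies
$$R_2\le I(\mathsf U;\mathsf Y_2),\qquad R_1+R_2\le I(\mathsf U;\mathsf Y_2)+I(\mathsf X;\mathsf Y_1|\mathsf U) \tag{4}$$
for some $(\mathsf U,\mathsf X)$. Conversely, a pair satisfying (4) and $R_1+R_2\le I(\mathsf X;\mathsf Y_1)$ is achievable by superposition coding. See [5, Sec. 3].

Auxiliary variables are always conditionally independent of the outputs given $\mathsf X$.

### B. Layers

For $l<k\le m$ and $1\le s\le l$ define
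$$w_{ks}=\log\frac{[k-s+1]}{[k-s]},\qquad c_k^{(i)}=\sum_{s=1}^l\tau_s^{(i)}w_{ks}=\sum_{r=0}^l\epsilon_r^{(i)}\log\frac{q^k-1}{q^{k-r}-1}. \tag{5}$$
The capacity of $\mathsf X\to\mathsf Y_i$ is $C_i=\sum_kc_k^{(i)}$, attained by the uniform input [2]. Thus $c_k^{(i)}$ is the capacity gained when the ambient dimension grows from $k-1$ to $k$. We call this step *layer* $k$.

## III. Comparison Theorem for CMLOBCs

**Definition 2.** $\mathsf Y_1$ is *less noisy* than $\mathsf Y_2$ if $I(\mathsf U;\mathsf Y_1)\ge I(\mathsf U;\mathsf Y_2)$ for all $(\mathsf U,\mathsf X)$. It *dominates* $\mathsf Y_2$ if this holds whenever $\mathsf X$ is uniform.

Three lemmas precede the theorem. Let $\Phi$ be the piecewise linear function on $[\log[2],\infty)$ with nodes
$$\Phi(\log[j])=\log[j-1],\qquad j=2,3,\dots$$
The nodes lie on the graph of $x\mapsto\log(q^x-1)-1$. Hence $\Phi$ is concave and all its slopes exceed 1.

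**Lemma 1.** *Let $\mathsf L$ be an arbitrarily distributed line in a finite-dimensional vector space over $\mathbb F_q$, and let $\mathsf Z$ be a uniformly chosen point of $\mathsf L$. Then*
$$H(\mathsf L|\mathsf Z)\le\Phi\bigl(H(\mathsf Z)\bigr). \tag{6}$$

*Proof.* See Appendix A. ∎

The uniform distribution on the lines of a $j$-dimensional space attains the $j$-th node. So no smaller concave function can replace $\Phi$.

**Lemma 2.** *To every pair $(\mathsf U,\mathsf X)$ one can assign a step function $t_{\mathsf U}\colon(l,m]\to\{0,\dots,l\}$ such that every CMLOC satisfies*
$$I(\mathsf X;\mathsf Y|\mathsf U)=\int_l^m\sum_{s=1}^{t_{\mathsf U}(y)}\tau_s\,w_{\lceil y\rceil s}\,dy. \tag{7}$$
*Moreover, $t_{\mathsf X}=0$, and $t_{\mathsf U}\le t_{\mathsf U'}$ whenever $\mathsf U'\to\mathsf U\to\mathsf X$. If $\mathsf U$ is a $k$-dimensional subspace and $\mathsf X$ is uniform among its $l$-dimensional subspaces, then $I(\mathsf X;\mathsf Y_i|\mathsf U)=\sum_{l<j\le k}c_j^{(i)}$.*

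*Proof.* See Appendix B. ∎

**Lemma 3.** *For $l<k<k'\le m$, the ratio $w_{ks}/w_{k's}$ is strictly increasing in $s$.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Let $K=2$.*

*(a) If $m\ge2l$, then $\mathsf Y_1$ is less noisy than $\mathsf Y_2$ if and only if (2) holds, that is, if and only if the channel is degraded. Whenever $l<m<2l$, some CMLOBC is less noisy but not degraded.*

*(b) For all $l<m$, $\mathsf Y_1$ dominates $\mathsf Y_2$ if*
$$\sum_{s>t}\bigl(\tau_s^{(1)}-\tau_s^{(2)}\bigr)w_{ms}\ge0\qquad(0\le t<l). \tag{8}$$

*(c) Suppose no positive term of the sequence $(\tau_s^{(1)}-\tau_s^{(2)})_s$ comes before a negative term. Then domination, condition (8) and the single inequality $c_m^{(1)}\ge c_m^{(2)}$ are equivalent. For $l=2$ and $m\ge4$, domination and (8) are equivalent without any sign assumption.*

*Proof.* See Appendix D. ∎

Condition (2) implies (8). The next statement therefore extends the optimality of superposition coding beyond degraded channels. We write $I_P$ for mutual information under the input distribution $P$.

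**Corollary 1.** *If $K=2$ and (8) holds, superposition coding is optimal, and $\mathcal C$ is generated by the pairs*
$$\bigl(I_P(\mathsf X;\mathsf Y_1),\ C_2-I_P(\mathsf X;\mathsf Y_2)\bigr), \tag{9}$$
*where $P$ ranges over all input distributions.*

*Proof.* See Appendix E. ∎

*Remark 1.* Let $\mathsf X$ be uniform, and let $\mathsf Z_r$ be a uniformly chosen $r$-dimensional subspace of $\mathsf X$. For $1\le r<r'\le l$,
$$I(\mathsf U;\mathsf Z_r)\le\eta\, I(\mathsf U;\mathsf Z_{r'}),\qquad \eta=\frac{\log([m]/[m-r])}{\log([m]/[m-r'])}<\frac r{r'}.$$
This is Theorem 1(c) with $\mathsf Y_2=\mathsf Z_r$, and with $\mathsf Y_1$ equal to $\mathsf Z_{r'}$ with probability $\eta$ and to $\{0\}$ otherwise. Equality holds when $\mathsf U$ is a uniformly chosen hyperplane through $\mathsf X$. The matroid inequality of [9] gives the constant $r/r'$.

## IV. The Capacity Region of CMLOBCs

### A. Channels Ordered in Hazard Rate

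We begin with an explicit outer bound.

**Lemma 4.** *Suppose the channel is degraded, or $K=2$ and (8) holds. For all positive $\mu_i$ and all $R\in\mathcal C$,*
$$\sum_i\mu_iR_i\le\sum_{k=l+1}^m\max_\iota\sum_{s=1}^l\mu_{\iota(s)}\tau_s^{(\iota(s))}w_{ks}, \tag{10}$$
*where $\iota$ ranges over the nondecreasing maps $\{1,\dots,l\}\to\{1,\dots,K\}$.*

*Proof.* See Appendix F. ∎

Consider the condition
$$\tau_s^{(i)}\tau_{s'}^{(j)}\le\tau_{s'}^{(i)}\tau_s^{(j)}\qquad(i<j,\ \ 1\le s<s'\le l). \tag{11}$$
The ranks are *ordered in hazard rate* if these inequalities hold for $s=0$ as well. Since $\tau_0^{(i)}=1$, this means that (11) holds and the channel is degraded.

**Theorem 2.** *Assume (11). Assume also that the channel is degraded, or that $K=2$ and $c_m^{(1)}\ge c_m^{(2)}$. Then $\mathcal C$ consists of the vectors $R\ge0$ for which*
$$R_i\le\sum_{k=l+1}^m\alpha_{ik}\,c_k^{(i)}\qquad(1\le i\le K) \tag{12}$$
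*for some $\alpha_{ik}\ge0$ with $\sum_i\alpha_{ik}=1$ for every $k$. Under these assumptions, time sharing is optimal if and only if $m=l+1$ or the vectors $(\tau_1^{(i)},\dots,\tau_l^{(i)})$ are all proportional.*

*Proof.* See Appendix G. ∎

The optimal auxiliary variables are nested subspaces $\mathsf X\subseteq\mathsf U_1\subseteq\dots\subseteq\mathsf U_K=\mathbb F_q^m$. The erasure result [4, Th. 2] is the case where $K=2$ and $\tau_1^{(i)}=\dots=\tau_l^{(i)}$.

### B. Examples

**Example 1.** Theorem 2 applies to each of the following families.

* The ranks are fixed numbers $r_1\ge\dots\ge r_K\ge1$.
* The ranks are binomial, with $l$ trials and success probabilities $p_1\ge\dots\ge p_K>0$.
* Receiver $i$ gets the span of $n_i$ independent uniform vectors of $\mathsf X$, where $n_1\ge\dots\ge n_K\ge1$. Here $\epsilon_r^{(i)}=q^{-n_il}\binom lr_q\prod_{h=0}^{r-1}(q^{n_i}-q^h)$.

In each case $\epsilon_r^{(i)}\epsilon_{r'}^{(j)}\le\epsilon_{r'}^{(i)}\epsilon_r^{(j)}$ for $i<j$ and $r<r'$. Summing over $s\le r<s'\le r'$ gives the hazard rate order.

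**Example 2.** Let $(q,m,l)=(2,4,2)$, $\boldsymbol\epsilon^{(1)}=(0.4,0,0.6)$ and $\boldsymbol\epsilon^{(2)}=(0,1,0)$. Then (11) holds and $c_4^{(1)}=0.6\log5>\log\frac{15}7=c_4^{(2)}$. So $\mathcal C$ is generated by
$$(0,\ \log5),\qquad\bigl(0.6\log7,\ \log\tfrac{15}7\bigr),\qquad(0.6\log35,\ 0).$$
Here $C_1>C_2$. However, an input uniform on two disjoint lines gives $I(\mathsf X;\mathsf Y_1)=0.6<1=I(\mathsf X;\mathsf Y_2)$. Thus neither receiver is even more capable than the other.

### C. The Conjecture on Projective Planes

**Corollary 2.** *Consider a degraded two-receiver CMLOBC with $m=3$, $l=2$ and any $q$. Time sharing is optimal if and only if*
$$\epsilon_1^{(1)}\epsilon_2^{(2)}\le\epsilon_1^{(2)}\epsilon_2^{(1)}. \tag{13}$$
*If (13) fails, the upper boundary of $\mathcal C$ contains a nondegenerate line segment ending at $(C_1,0)$.*

*Proof.* See Appendix H. ∎

*Remark 2.* For $q=2$, necessity of (13) was proved in [4, Lemma 3], and sufficiency was left open. The conjecture in [4] is worded as "strict concavity" of the region exactly when (13) fails. It is true when read as "superposition coding beats time sharing", which is how the surrounding text explains it. The last assertion of Corollary 2 shows that the boundary is not strictly concave in the literal sense.

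### D. Beyond the Hazard Rate Order

A *Steiner system* $S_q(t,l,m)$ is a subset of $\mathcal P(\mathbb F_q^m,l)$ such that each $t$-dimensional subspace lies in exactly one member. Put
$$W_s=\sum_kw_{ks}=\log\frac{[m-s+1]}{[l-s+1]},\qquad\gamma_q=-\sum_{j\ge1}\log(1-q^{-j})<1.8.$$

**Theorem 3.** *Let $K=2$ and assume (8).*

*(a) Suppose (11) holds with the receivers interchanged, and $S_q(t,l,m)$ exists for all $1\le t<l$. Then $\mathcal C$ is generated by*
$$\Bigl(\sum_{s=1}^{t}\tau_s^{(1)}W_s,\ \sum_{s>t}\tau_s^{(2)}W_s\Bigr),\qquad0\le t\le l.$$

*(b) Suppose $m\ge2l$, and let $\mathcal Q$ be generated by the points $(m-l)\bigl(\sum_{s=1}^{t}\tau_s^{(1)},\sum_{s>t}\tau_s^{(2)}\bigr)$, $0\le t\le l$. Then $\mathcal Q\subseteq\mathcal C\subseteq\mathcal Q+[0,\gamma_q]^2$.*

*Proof.* See Appendix I. ∎

*Remark 3.* For $l=2$, condition (11) always holds in one of the two directions. For even $m$, line spreads $S_q(1,2,m)$ exist. Theorems 2 and 3(a) therefore give the exact region of every degraded two-receiver CMLOBC with $l=2$ and $m$ even.

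For general $l$, Keevash, Sah and Sawhney [12] proved that $S_q(t,l,m)$ exists once $m$ is large in terms of $q,l$ and $\binom{l-i}{t-i}_q$ divides $\binom{m-i}{t-i}_q$ for $0\le i<t$. These divisibilities hold if $m\equiv l\pmod{l!}$, because then $l-j$ divides $m-j$ for $0\le j<l$.

## V. Conclusion

A sharp entropy inequality for points and lines splits a CMLOBC into $m-l$ layers. Under the hazard rate order, it is optimal to share each layer among the receivers. We have not found the exact region of every degraded CMLOBC. The following problems remain.

* Determine $\mathcal C$ for $m=3$, $l=2$ when (13) fails.
* Characterize the less noisy order for $l<m<2l$, and characterize domination outside the cases of Theorem 1(c).
* Find $\mathcal C$ when neither receiver dominates the other.

## VI. Appendix

### A. Proof of Lemma 1

The statement does not depend on the base, so we use natural logarithms. For $\sigma\ge1$ put
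$$F=\sigma H(\mathsf Z)-H(\mathsf L|\mathsf Z)=(\sigma+1)H(\mathsf Z)-H(\mathsf L)-\ln(q+1)$$
and $F_j=\sigma\ln[j]-\ln[j-1]$. It suffices to prove $F\ge\inf_{j\ge2}F_j$. Indeed, if $\sigma$ is the slope of a segment of $\Phi$, concavity shows that the infimum is attained at the endpoints of that segment. The inequality then places $(H(\mathsf Z),H(\mathsf L|\mathsf Z))$ below the line through the segment.

By compactness, we may assume that the distribution $\pi$ of $\mathsf L$ minimizes $F$. Let $V$ be the span of the lines in its support, and put $n=\dim V$ and $N=[n]$. If $n=2$, then $F=F_2$. So let $n\ge3$, and let $f$ be the distribution of $\mathsf Z$ on the $N$ points of $V$.

**Step 1: every hyperplane has small mass.** Let $B$ be a hyperplane of $V$, and put $a=\Pr(\mathsf L\subseteq B)<1$. A line not contained in $B$ meets it in exactly one point, so
$$b:=\Pr(\mathsf Z\subseteq B)=\frac{1+qa}{q+1}.$$

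Suppose $a>0$, and let $\varphi(L)=\mathbf 1\{L\subseteq B\}-a$. For small $|\delta|$, $\pi(1+\delta\varphi)$ is a distribution with the same support as $\pi$. By minimality, the second derivative of $F$ at $\delta=0$ is nonnegative:
$$\mathbb E\varphi^2-(\sigma+1)\,\mathbb E\bigl[\mathbb E(\varphi|\mathsf Z)^2\bigr]\ge0.$$
Here $\mathbb E\varphi^2=a(1-a)$. The covariance of $\mathbb E(\varphi|\mathsf Z)$ with $\mathbf 1\{\mathsf Z\subseteq B\}$ is $a(1-b)$. By Cauchy–Schwarz,
$$\mathbb E\bigl[\mathbb E(\varphi|\mathsf Z)^2\bigr]\ge\frac{a^2(1-b)^2}{b(1-b)}=\frac{qa^2(1-a)}{1+qa}.$$
Since $\sigma+1\ge2$, it follows that $qa\le1$. This also holds if $a=0$. Hence every hyperplane satisfies
$$b\le\frac2{q+1}. \tag{14}$$

**Step 2: counting collinear triples.** We use the usual Fourier count of additive triples. Put
$$g=\sqrt f,\qquad\bar g=\frac1N\sum_xg(x),\qquad\nu=\sum_x\bigl(g(x)-\bar g\bigr)^2=1-N\bar g^2,$$
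and
$$G=H(\mathsf Z)-H(\mathsf L|\mathsf Z)-\ln q=2H(\mathsf Z)-H(\mathsf L)-\ln\bigl(q(q+1)\bigr).$$
For nonzero $v\in V$, let $\tilde f(v)=f(\langle v\rangle)/(q-1)$ and $\tilde g(v)=g(\langle v\rangle)$. Set $\tilde f(0)=0$ and $\tilde g(0)=\bar g$. We bound
$$\Sigma=\sum_{v,v'\in V}\tilde f(v)\,\tilde g(v')\,\tilde g(v-v')$$
from above and from below.

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. For $\xi\in V^*$, let $\hat f(\xi)=\sum_v\tilde f(v)\chi(\xi(v))$, and define $\hat g$ in the same way. Both transforms are real, because $\tilde f$ and $\tilde g$ are even. We have $\hat f(0)=1$ and $\hat g(0)=q^n\bar g$. For $\xi\ne0$, applying (14) to $\ker\xi$ gives
$$\hat f(\xi)=b-\frac{1-b}{q-1}\le\frac1{q+1}.$$
Parseval's identity for $\tilde g-\bar g$ gives $q^{-n}\sum_{\xi\ne0}\hat g(\xi)^2=(q-1)\nu$. Using $q^n=(q-1)N+1$, we obtain
$$\Sigma=q^{-n}\sum_\xi\hat f(\xi)\hat g(\xi)^2\le(q-1)(1-\nu)+\frac{1-\nu}N+\frac{q-1}{q+1}\,\nu. \tag{15}$$

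For the lower bound, separate the terms with $v'\in\{0,v\}$, the other terms with $v'\in\langle v\rangle$, and the rest. If $x=\langle v\rangle$, $y$, $z$ are distinct collinear points, then $v$ is in exactly one way a sum of a vector of $y$ and a vector of $z$. Therefore
$$\Sigma=2\bar g\sum_xg(x)^3+(q-2)\sum_xg(x)^4+\sum_L\sum_{(x,y,z)}f(x)g(y)g(z),$$
where the last sum runs over ordered triples of distinct points of $L$.

Since $\sum g^2=1$, Hölder's inequality gives $(\sum g)(\sum g^3)\ge1$ and $(\sum g)^2\sum g^4\ge1$. Thus
$$\bar g\sum g^3\ge\frac1N,\qquad\sum g^4\ge\frac1{N(1-\nu)}\ge\frac{1+\nu}N.$$
Let $\Gamma_L$ be the geometric mean of $f$ over the points of $L$. By the AM–GM inequality, the triples on $L$ contribute at least $(q+1)q(q-1)\Gamma_L^2$. By Jensen's inequality,
$$\ln\sum_L\Gamma_L^2\ge\mathbb E\ln\frac{\Gamma_{\mathsf L}^2}{\pi(\mathsf L)}=H(\mathsf L)-2H(\mathsf Z).$$
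Consequently
$$\Sigma\ge\frac{2+(q-2)(1+\nu)}N+(q-1)e^{-G}.$$
Comparing this with (15) and dividing by $q-1$ yields
$$e^{-G}\le1-\frac q{q+1}\nu-\frac{1+\nu}N=\frac{N-1}N(1-\kappa\nu),\qquad\kappa=\frac{qN+q+1}{(q+1)(N-1)}.$$
Hence $G\ge\ln\frac N{N-1}+\kappa\nu$.

**Step 3: passing from $\nu$ to entropy.** The logarithmic Sobolev inequality of Diaconis and Saloff-Coste [13, Appendix] states that, for the uniform measure on $N\ge3$ points,
$$\operatorname{Ent}(\phi^2)\le\frac{N\ln(N-1)}{N-2}\operatorname{Var}(\phi).$$
For $\phi=\sqrt{Nf}$, the entropy equals $\ln N-H(\mathsf Z)$ and the variance equals $\nu$. The inequality $\kappa(N-2)/N\ge q/(q+1)$ is equivalent to $N\ge2q+2$, which holds because $n\ge3$. Therefore
$$G\ge\Psi\bigl(H(\mathsf Z)\bigr),\qquad\Psi(h)=\ln\frac N{N-1}+\frac q{q+1}\cdot\frac{\ln N-h}{\ln(N-1)}.$$

We claim that $\Psi(\ln(q+1))\ge\ln\frac{q+1}q$. Note first that
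$$\Psi(\ln(q+1))\ge\frac q{q+1}\Bigl(1-\frac{\ln(q+1)}{\ln(N-1)}\Bigr).$$

* If $q\ge3$, then $N-1\ge q(q+1)\ge(q+1)^{5/3}$. The bound is at least $\frac34\cdot\frac25>\ln\frac43\ge\ln\frac{q+1}q$.
* If $q=2$ and $N\ge31$, then $N-1>3^3$. The bound exceeds $\frac49>\ln\frac32$.
* If $q=2$ and $N=7$ or $15$, then $\Psi(\ln3)=0.469\ldots$ or $0.475\ldots$, respectively. Both exceed $\ln\frac32=0.405\ldots$

This proves the claim. Finally, with $h=H(\mathsf Z)\in[\ln(q+1),\ln N]$,
$$F=(\sigma-1)h+G+\ln q\ge(\sigma-1)h+\Psi(h)+\ln q.$$
The right side is affine in $h$. It equals $F_n$ at $h=\ln N$, and by the claim it is at least $F_2$ at $h=\ln(q+1)$. Thus $F\ge\min(F_2,F_n)$. ∎

### B. Proof of Lemma 2

Put $\mathsf Z_l=\mathsf X$, and let $\mathsf Z_{s-1}$ be a uniformly chosen hyperplane of $\mathsf Z_s$. Then $\mathsf U\to\mathsf Z_l\to\dots\to\mathsf Z_0$ is a Markov chain, and the flag is uniform given $\mathsf X$.

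Let $h_s=H(\mathsf Z_s|\mathsf Z_{s-1},\mathsf U)$. Conditioning further on $\mathsf X$ gives the value $\log[l-s+1]$, so
$$\log[l-s+1]\le h_s\le\log[m-s+1].$$
The output $\mathsf Y$ can be realized as $\mathsf Z_r$ for an independent random $r$, and $\mathsf Y$ reveals $r$. The chain rule therefore gives
$$I(\mathsf X;\mathsf Y|\mathsf U)=\sum_r\epsilon_rI(\mathsf X;\mathsf Z_r|\mathsf U)=\sum_{s=1}^l\tau_s\bigl(h_s-\log[l-s+1]\bigr). \tag{16}$$

Let $\Lambda$ be the piecewise linear interpolation of $j\mapsto\log[j]$ on $[1,\infty)$. Define $\theta_s\in[l,m]$ by $h_s=\Lambda(\theta_s-s+1)$. Then
$$h_s-\log[l-s+1]=\int_l^{\theta_s}w_{\lceil y\rceil s}\,dy. \tag{17}$$

Fix $1\le s<l$ and condition on $(\mathsf U,\mathsf Z_{s-1})$. Then $\mathsf Z_{s+1}/\mathsf Z_{s-1}$ is a random line of the quotient space, and $\mathsf Z_s/\mathsf Z_{s-1}$ is a uniform point on it. By the Markov property, $H(\mathsf Z_{s+1}|\mathsf Z_s,\mathsf Z_{s-1},\mathsf U)=h_{s+1}$. Lemma 1 and the concavity of $\Phi$ give $h_{s+1}\le\Phi(h_s)$.

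Since $\Phi(\Lambda(y))=\Lambda(y-1)$ for $y\ge2$, this means $\theta_{s+1}\le\theta_s$. So the set $\{s:\theta_s\ge y\}$ has the form $\{1,\dots,t_{\mathsf U}(y)\}$. Now (7) follows from (16) and (17).

For $\mathsf U=\mathsf X$, all $\theta_s$ equal $l$. If $\mathsf U'\to\mathsf U\to\mathsf X$, then
$$h_s=H(\mathsf Z_s|\mathsf Z_{s-1},\mathsf U,\mathsf U')\le H(\mathsf Z_s|\mathsf Z_{s-1},\mathsf U'),$$
so $t_{\mathsf U}\le t_{\mathsf U'}$. In the last case of the lemma, $h_s=\log[k-s+1]$, and all $\theta_s$ equal $k$. ∎

### C. Proof of Lemma 3

We have $w_{ks}\ln q=\omega(k-s)$, where for $x\ge1$
$$\omega(x)=\ln\frac{q^{x+1}-1}{q^x-1}=\ln q+\sum_{j\ge1}\frac{1-q^{-j}}j\,q^{-jx}.$$
This is a positive combination of distinct exponentials. By Cauchy–Schwarz, $\omega(x+1)^2<\omega(x)\omega(x+2)$. Hence $w_{ks}/w_{k+1,s}=\omega(k-s)/\omega(k-s+1)$ is strictly increasing in $s$. Multiplying over consecutive layers proves the lemma. ∎

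### D. Proof of Theorem 1

With $\mathsf Z_r$ as in Appendix B, we have $I(\mathsf U;\mathsf Y_i)=\sum_r\epsilon_r^{(i)}I(\mathsf U;\mathsf Z_r)$.

(a) Condition (2) implies degradation by [4, Th. 1], and degradation implies the less noisy property.

For the converse, let $m\ge2l$, and fix $s$ and an input $X_0$. Let $\mathsf U=1$ with probability $\delta$, and $\mathsf U=0$ otherwise. Given $\mathsf U=1$, send $X_0$. Given $\mathsf U=0$, send a uniformly chosen $X$ with $\dim(X\cap X_0)=s-1$. Since $m\ge2l$, every $(s-1)$-dimensional subspace of $X_0$ occurs as such an intersection.

For $r\ge s$, $\mathsf Z_r$ determines $\mathsf U$. For $r<s$,
$$I(\mathsf U;\mathsf Z_r)\le\delta\,D\bigl(P_{\mathsf Z_r|\mathsf U=1}\,\|\,P_{\mathsf Z_r|\mathsf U=0}\bigr),$$
where the divergence is finite and independent of $\delta$. As $\delta\to0$ we have $\delta/H(\mathsf U)\to0$, so $I(\mathsf U;\mathsf Y_i)/H(\mathsf U)\to\tau_s^{(i)}$. Thus the less noisy property implies (2).

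Now let $l<m<2l$. Any two inputs share a point. So any two rows of the channel $\mathsf X\to\mathsf Z_1$ have total variation distance at most $\eta=1-1/[l]$. A channel with this property contracts relative entropy by the factor $\eta$ [14]. Hence $I(\mathsf U;\mathsf Z_1)\le\eta I(\mathsf U;\mathsf X)$. Take $\boldsymbol\epsilon^{(1)}=(1-\eta,0,\dots,0,\eta)$ and $\mathsf Y_2=\mathsf Z_1$. This channel is less noisy, but (2) fails at $s=1$.

(b) Fix $k$, and put $b_s=(\tau_s^{(1)}-\tau_s^{(2)})w_{ms}$ and $\rho_s=w_{ks}/w_{ms}$. For $0\le t<l$, summation by parts, Lemma 3 and (8) give
$$\sum_{s>t}b_s\rho_s=\rho_{t+1}\sum_{s>t}b_s+\sum_{j=t+1}^{l-1}(\rho_{j+1}-\rho_j)\sum_{s>j}b_s\ge0.$$
So (8) holds for every layer $k$ in place of $m$. For uniform $\mathsf X$ we have $I(\mathsf U;\mathsf Y_i)=C_i-I(\mathsf X;\mathsf Y_i|\mathsf U)$. By Lemma 2,
$$I(\mathsf U;\mathsf Y_1)-I(\mathsf U;\mathsf Y_2)=\int_l^m\sum_{s>t_{\mathsf U}(y)}\bigl(\tau_s^{(1)}-\tau_s^{(2)}\bigr)w_{\lceil y\rceil s}\,dy\ge0.$$

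(c) Let $\mathsf U$ be a uniform hyperplane and $\mathsf X$ uniform inside it. Then $I(\mathsf U;\mathsf Y_i)=c_m^{(i)}$. So domination implies $c_m^{(1)}\ge c_m^{(2)}$, which is (8) for $t=0$.

Under the sign assumption, for each $t$ either $b_s\ge0$ for all $s>t$, or $b_s\le0$ for all $s\le t$. In both cases $\sum_sb_s\ge0$ implies $\sum_{s>t}b_s\ge0$. Together with (b), this proves the equivalence.

For $l=2$ and $m\ge4$ there are more lines than points. Hence some nonzero real function $\psi$ on lines sums to zero over the lines through each point. Its total sum is then zero as well. Let $\mathsf U=\pm1$ be uniform, and let the conditional distribution of $\mathsf X$ be the uniform distribution plus $\delta\mathsf U\psi$, with $\delta>0$ small. Then $\mathsf X$ is uniform and $I(\mathsf U;\mathsf Z_1)=0<I(\mathsf U;\mathsf X)$. Domination forces $\tau_2^{(1)}\ge\tau_2^{(2)}$, which is (8) for $t=1$. ∎

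### E. Proof of Corollary 1

We follow the symmetrization argument of [5]. Let $\mathsf X'\sim P$, let $\mathsf U$ be an independent uniform element of $\operatorname{GL}_m(\mathbb F_q)$, and put $\mathsf X=\mathsf U\mathsf X'$. Then $\mathsf X$ is uniform, and the pair $(I(\mathsf X;\mathsf Y_1|\mathsf U),I(\mathsf U;\mathsf Y_2))$ equals (9). By Theorem 1(b), its sum is at most $I(\mathsf X;\mathsf Y_1)=C_1$. It is therefore achievable.

Conversely, for $\mu_2\ge\mu_1$, (4) gives
$$\mu_1R_1+\mu_2R_2\le\mu_1I(\mathsf X;\mathsf Y_1|\mathsf U)+\mu_2\bigl(C_2-I(\mathsf X;\mathsf Y_2|\mathsf U)\bigr).$$
The right side is an average of weighted sums of pairs (9). In particular, $R_1+R_2\le C_1$. For $\mu_2<\mu_1$, the maximum is therefore attained at $(C_1,0)$, which is (9) for uniform $P$. ∎

### F. Proof of Lemma 4

In the degraded case, put $t_i=t_{\mathsf U_i}$, so that $0=t_0\le\dots\le t_K\le l$. By Lemma 2, a vector (3) satisfies
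$$\sum_i\mu_iR_i=\int_l^m\sum_i\ \sum_{t_{i-1}(y)<s\le t_i(y)}\mu_i\tau_s^{(i)}w_{\lceil y\rceil s}\,dy.$$
Replacing $t_K$ by $l$ cannot decrease the integrand. After this replacement, the integrand is one of the sums over which the maximum in (10) is taken, with $k=\lceil y\rceil$.

For $K=2$ under (8), apply Lemma 2 with constant $\mathsf U$ to a pair (9). This gives the same integral with $t_0=0$, $t_1=t_{\mathsf U}$ and $t_2=l$. ∎

### G. Proof of Theorem 2

For $i<j$, $s<s'$ and positive weights, (11) gives
$$\mu_i\tau_s^{(i)}>\mu_j\tau_s^{(j)}\quad\Longrightarrow\quad\mu_i\tau_{s'}^{(i)}\ge\mu_j\tau_{s'}^{(j)}. \tag{18}$$
Indeed, the hypothesis forces $\tau_s^{(i)}>0$, and
$$\mu_j\tau_{s'}^{(j)}\tau_s^{(i)}\le\mu_j\tau_s^{(j)}\tau_{s'}^{(i)}\le\mu_i\tau_s^{(i)}\tau_{s'}^{(i)}.$$
With equal weights, (18) is the sign assumption of Theorem 1(c). So (8) holds in the two-receiver case of the theorem, and Lemma 4 applies in both cases.

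*Converse.* Fix $k$, and choose a maximizing $\iota$ in (10) with as few distinct values as possible. Suppose it has adjacent level sets $B$ and $B'$, with values $i<j$. If $\mu_i\tau_s^{(i)}\le\mu_j\tau_s^{(j)}$ throughout $B$, reassign $B$ to $j$. Otherwise (18) gives the opposite inequality throughout $B'$, and we reassign $B'$ to $i$.

Either change keeps $\iota$ nondecreasing, removes one value, and does not decrease the sum. This contradicts the choice of $\iota$. So $\iota$ is constant, and
$$\sum_i\mu_iR_i\le\sum_k\max_i\mu_ic_k^{(i)}. \tag{19}$$
The right side is the maximum of $\sum_i\mu_iR_i$ over the region (12).

*Achievability.* For $i<j$ and $k<k'$, the Cauchy–Binet formula gives
$$c_k^{(i)}c_{k'}^{(j)}-c_{k'}^{(i)}c_k^{(j)}=\sum_{s<s'}\bigl(\tau_{s'}^{(i)}\tau_s^{(j)}-\tau_s^{(i)}\tau_{s'}^{(j)}\bigr)\bigl(w_{ks'}w_{k's}-w_{ks}w_{k's'}\bigr). \tag{20}$$
The first factors are nonnegative by (11), and the second factors are positive by Lemma 3. Hence $c_k^{(i)}/c_k^{(j)}$ is nonincreasing in $k$.

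It follows that the smallest index $i$ maximizing $\mu_ic_k^{(i)}$ is nondecreasing in $k$. Choose $l=k_0\le\dots\le k_K=m$ so that this index equals $i$ exactly for $k_{i-1}<k\le k_i$. Let $\mathsf U_0\subseteq\dots\subseteq\mathsf U_K$ be a uniformly chosen chain of subspaces with dimensions $k_0,\dots,k_K$. By Lemma 2, the vector (3) is
$$R_i=\sum_{k_{i-1}<k\le k_i}c_k^{(i)},$$
and it attains (19). It is achievable in the degraded case. For $K=2$ it is the pair (9) with $P$ uniform on the inputs inside a fixed $k_1$-dimensional space. So Corollary 1 covers the other case.

*Time sharing.* If $m=l+1$ or the tail vectors are proportional, then $c_k^{(i)}/C_i$ does not depend on $i$. Then (19) with $\mu_i=1/C_i$ reads $\sum_iR_i/C_i\le1$.

Otherwise (20) is positive for some $i<j$ and $k<k'$. The probability vectors $(c_k^{(i)}/C_i)_k$ and $(c_k^{(j)}/C_j)_k$ then differ. Hence $\sum_k\max_ic_k^{(i)}/C_i>1$, and time sharing is not optimal. ∎

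### H. Proof of Corollary 2

For $l=2$, conditions (11) and (13) are the same. Since $m=l+1$, Theorem 2 shows that (13) is sufficient.

Suppose (13) fails. Then $\epsilon_2^{(1)}\ge\epsilon_2^{(2)}>0$. We use natural logarithms and put $N=[3]$ and $\lambda=q/(q+1)^2$. For an input distribution $P$, let $D_r=\ln N-H(\mathsf Z_r)$ for $r=1,2$. Then
$$C_i-I_P(\mathsf X;\mathsf Y_i)=\epsilon_1^{(i)}D_1+\epsilon_2^{(i)}D_2.$$
For non-uniform $P$, the pair (9) therefore satisfies
$$R_2=\zeta(D_1/D_2)\,(C_1-R_1)>0,\qquad\zeta(\rho)=\frac{\epsilon_1^{(2)}\rho+\epsilon_2^{(2)}}{\epsilon_1^{(1)}\rho+\epsilon_2^{(1)}}.$$
The function $\zeta$ is strictly decreasing because (13) fails.

The matrix $\mathbf S$ of the channel $\mathsf X\to\mathsf Z_1$ satisfies $\mathbf S\mathbf S^{\top}=(q\mathbf I+\mathbf J)/(q+1)^2$, where $\mathbf J$ is the all-one matrix. Expanding $D_1$ and $D_2$ to second order shows that $D_1/D_2\to\lambda$ as $P$ tends to the uniform distribution.

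Now let $P$ be uniform on the lines through one point. Then $D_2=\ln\frac N{q+1}>\ln q$, and
$$D_1=\frac{\ln(q+1)}{q+1}+\ln(1-\lambda)\le\lambda\Bigl(\frac{q+1}q\ln(q+1)-1\Bigr)<\lambda\ln q.$$
The last step uses $\ln(1+\frac1q)+\frac1q\ln(q+1)\le\ln\frac32+\frac12\ln3<1$. By compactness, $D_1/D_2$ attains a minimum $\rho^*<\lambda$ at some non-uniform $P^*$.

By Corollary 1, $\mathcal C$ lies below the line $R_2=\zeta(\rho^*)(C_1-R_1)$. It meets this line at $(C_1,0)$ and at the pair given by $P^*$. This yields the boundary segment.

A point mass gives the pair $(0,C_2)$ and the ratio $\rho_0=\ln\frac N{q+1}\big/\ln N>\frac13>\rho^*$. Thus $\zeta(\rho^*)>\zeta(\rho_0)=C_2/C_1$, and time sharing is not optimal. ∎

### I. Proof of Theorem 3

(a) By (18) with the receivers interchanged, there is a $t$ such that $\mu_1\tau_s^{(1)}\ge\mu_2\tau_s^{(2)}$ for $1\le s\le t$, with the opposite inequality for $s>t$. This threshold maximizes every layer in (10). So the outer bound equals the weighted sum at the $t$-th listed point.

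Let $P$ be uniform on a system $S_q(t,l,m)$. For $t=0$ take a single input, and for $t=l$ take all inputs. Then $\mathsf Z_r$ is uniform for $r\le t$ and determines $\mathsf X$ for $r\ge t$. By (16), $I_P(\mathsf X;\mathsf Y_i)=\sum_{s=1}^{t}\tau_s^{(i)}W_s$. The listed point is therefore the pair (9).

(b) We have $w_{ks}>1$ and
$$\sum_{k,s}(w_{ks}-1)=\sum_{s=1}^l\log\frac{1-q^{-(m-s+1)}}{1-q^{-(l-s+1)}}<\gamma_q.$$
So the right side of (10) exceeds $\max_{\mathcal Q}(\mu_1R_1+\mu_2R_2)$ by at most $\gamma_q\max(\mu_1,\mu_2)$. This proves the outer inclusion.

For the inner inclusion we use lifted Gabidulin codes [1]. Rank-metric codes were applied to priority encoding by Silva and Kschischang [15]. Put $n=m-l\ge l$, and identify $\mathbb F_q^m$ with $E\times\mathbb F_{q^n}$, where $E$ is an $l$-dimensional subspace of $\mathbb F_{q^n}$. Let $\mathsf X$ be the graph over $E$ of the map
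$$v\mapsto\sum_{j=0}^{t-1}\mathsf a_jv^{q^j},$$
where the $\mathsf a_j$ are independent and uniform in $\mathbb F_{q^n}$.

Then $\mathsf Z_r$ is the graph of the restriction of this map to an independent uniform $r$-dimensional subspace of $E$. For a basis $v_1,\dots,v_r$ of that subspace, the $r\times t$ Moore matrix $(v_h^{q^j})$ has rank $\min(r,t)$. Hence $I(\mathsf X;\mathsf Z_r)=n\min(r,t)$, and so $I(\mathsf X;\mathsf Y_i)=n\sum_{s=1}^{t}\tau_s^{(i)}$. Since $C_2\ge n\sum_{s=1}^l\tau_s^{(2)}$, the pair (9) lies above the $t$-th generator of $\mathcal Q$. ∎
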